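\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\two}{\mathbf 2}

\title{Linear Dynamics in Autobidding Systems: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Paes Leme, Piliouras, Schneider, Spendlove and Zuo showed that autobidders with return-over-spend constraints, competing in second price auctions, can reproduce any solution of any linear system $\frac{d}{dt}x=Ax$. Their proof passes through Jordan forms of non-negative matrices and several auction gadgets. We give a half-page proof that uses no spectral theory and only one kind of item. It simulates an $n$-dimensional system exactly with $n+3$ bidders. A separate argument shows that, for markets with finitely many items, this number is the best possible for every $n\ge 2$.
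\end{abstract}

\section{Introduction}

Advertisers often delegate their bidding to software agents, called autobidders, which try to win as much value as a return-over-spend (ROS) constraint allows. A simple autobidder scales all of its values by one multiplier. It raises the multiplier while the constraint is slack and lowers it while the constraint is violated. Since each agent's bids set the prices of the others, the multipliers form a coupled dynamical system.

\citet{ppssz} showed how rich this system can be. The statement they call their main result, Theorem 5.1 of their paper, is that ROS systems simulate every solution of every linear dynamical system. In particular, bids can move periodically or quasi-periodically. That theorem is our subject. We do not revisit their results on two bidders or on boolean networks.

\paragraph{The Obstacle} In a second price auction a winner pays a rival's bid. So, as long as the allocation does not change, a bidder's slack is non-increasing in the other multipliers and independent of its own. The linear part of the dynamics is therefore $-W$, where $W$ is non-negative with zero diagonal. Paes Leme et al.\ call such a matrix $-W$ \emph{purely competitive}. The problem is to fit an arbitrary matrix $A$ inside one.

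\paragraph{The Original Proof} Paes Leme et al.\ realize each eigenvalue of $A$ in a non-negative circulant matrix, build Jordan blocks by a Kronecker product, and obtain the zero diagonal by a second Kronecker product. They then match Jordan bases and take real parts. To turn the result into a market, they use one gadget for linear terms, further gadgets for positive and negative constants, and two special bidders whose multipliers stay fixed. As written, the construction has $8n+2$ bidders.

\paragraph{Our Results and Techniques} We prove the same theorem with $n+3$ bidders (Theorem~\ref{thm:main}). We keep two things from the original: the plan of passing through a purely competitive matrix, and the item that is worth twice as much to its winner as to its price setter. Two observations replace the rest.

First, we encode the state in vectors $(z_k)$ that are orthogonal to all quadratic polynomials in the index $k$. Any quadratic can then be added to a row of the matrix without affecting the encoded dynamics. In row $i$, a constant clears the diagonal entry, and a large multiple of $(i-k)^2$ corrects all the other signs. This removes the eigenvalues, Jordan forms and Kronecker products.

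Second, we run the simulation around the point where every multiplier equals $2$. There each item sells for exactly its value to the winner, so no constant terms appear. This removes the constant gadgets and the two special bidders.

The whole proof is in Section~\ref{sec:main}. In Section~\ref{sec:lower} we add that $n+3$ cannot be lowered when $n\ge2$.

\subsection{Other Related Work}

\paragraph{Simulation by Autobidders} \citet{chaos} simulate a class of nonlinear systems that includes Chua's circuit, and thereby obtain chaos. Their class contains linear systems, but the simulation is approximate. It handles signs by a fast negation gadget, built from a continuum of items with reserve prices, and it also uses the gadgets of \citet{ppssz}. We know of no earlier proof of the exact theorem other than the original one.

\paragraph{Competitive Systems and Non-negative Matrices} The idea of making a system competitive by adding a large term that vanishes on an invariant hyperplane is due to \citet{smale}. A similar rank-one shift is used to make neural networks inhibitory; see, for example, \citet{podlaski}. Our first observation is a version of this idea that also achieves a zero diagonal. It rests on the familiar fact that the matrix with entries $(i-k)^2$ has rank three, which \citet{beasley} used to separate rank from non-negative rank. Our lower bound uses the standard trace and Perron conditions from the non-negative inverse eigenvalue problem \citep{niep}.

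\section{Setting: ROS Systems}\label{sec:model}

We use the model of \citet{ppssz}, with ROS targets normalized to $1$.

\paragraph{Auction} There are $N\ge2$ bidders and finitely many items. Bidder $i$ has a fixed value $v_{ij}\ge0$ for item $j$ and bids $m_iv_{ij}$, where $m_i$ is its multiplier. Each item is sold by a second price auction with no reserve. The share $q_{ij}(m)$ that $i$ receives is $1/r$ if $i$ is one of exactly $r$ highest bidders on $j$, and $0$ otherwise.

\paragraph{Dynamics} The slack in the constraint of bidder $i$ is value won minus money spent:
\begin{equation}\label{eq:utility}
U_i(m)=\sum_j q_{ij}(m)\Big(v_{ij}-\max_{k\ne i}m_kv_{kj}\Big).
\end{equation}
The \emph{ROS system} of the market is the differential equation $\frac{d}{dt}m=U(m)$.

\section{Simulating Linear Systems with $n+3$ Bidders}\label{sec:main}

An ROS system \emph{simulates} a curve $x:[0,T]\to\R^n$ if $h(x(t))$ solves the system for some injective affine map $h:\R^n\to\R^N$. This is the definition of \citet{ppssz} with injectivity made explicit; without it, a constant map onto an equilibrium would qualify.

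\begin{theorem}\label{thm:main}
For every real $n\times n$ matrix $A$ there is an ROS system with $n+3$ bidders that simulates every solution $x:[0,T]\to\R^n$ of $\frac{d}{dt}x=Ax$. During the simulation all multipliers lie in $(3/2,3)$.
\end{theorem}

We first build a matrix $W$, and then read the market off its entries.

\subsection{Correcting signs with a parabola}

\begin{lemma}\label{lem:matrix}
Let $A$ be a real $n\times n$ matrix and let $N=n+3$. There are an injective linear map $E:\R^n\to\R^N$ and a non-negative $N\times N$ matrix $W$ with zero diagonal such that $WE=-EA$.
\end{lemma}

\begin{proof}
The three equations
\[
\sum_{k=1}^N z_k=\sum_{k=1}^N kz_k=\sum_{k=1}^N k^2z_k=0
\]
have $N-3=n$ linearly independent solutions in $\R^N$. Take them as the columns of $E$. Let $L$ be a left inverse of $E$ and put $M=-EAL$, so that $ME=-EA$. Define
\[
W_{ik}=M_{ik}-M_{ii}+K(i-k)^2 .
\]
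The diagonal of $W$ is zero, and the other entries are non-negative once $K$ is large enough. Each row of $W-M$ is a polynomial of degree at most two in $k$, so $(W-M)E=0$. Hence $WE=ME=-EA$.
\end{proof}

\subsection{From the matrix to a market}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $E$ and $W$ from Lemma~\ref{lem:matrix}. For each entry $W_{ik}>0$, create an item worth $2W_{ik}$ to bidder $i$, worth $W_{ik}$ to bidder $k$, and worth nothing to the others. Here $i\ne k$, because the diagonal of $W$ is zero.

On the box $D=(3/2,3)^N$ we have $2m_i>m_k$, so $i$ alone wins this item and pays $W_{ik}m_k$. Thus $U_i(m)=\sum_kW_{ik}(2-m_k)$. Writing $\two=(2,\dots,2)$, this says that
\[
U(m)=-W(m-\two)\qquad\text{for all }m\in D.
\]
A solution $x$ is bounded on $[0,T]$, so for small $\varepsilon>0$ the curve $m(t)=\two+\varepsilon Ex(t)$ stays in $D$. It satisfies
\[
\frac{d}{dt}m=\varepsilon EAx=-\varepsilon WEx=-W(m-\two)=U(m).
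\]
The injective affine map $h(x)=\two+\varepsilon Ex$ therefore gives the simulation.
\end{proof}

Since $U$ is affine on the open set $D$, the curve $m$ is the only solution with its initial value. The horizon $T$ was used only to bound $x$. Bounded solutions, including periodic and quasi-periodic ones, are thus simulated for all time. Appendix~\ref{app:example} works through an example.

\paragraph{A Sparse Variant} One can trade bidders for items. Write $A=P-Q$, where $P$ and $Q$ are the entrywise positive and negative parts of $A$. Then
\[
Ex=\begin{bmatrix}x\\-x\\x\\-x\end{bmatrix},\qquad
W=\begin{bmatrix}0&P&Q&0\\0&0&P&Q\\Q&0&0&P\\P&Q&0&0\end{bmatrix}
\]
also satisfy $WE=-EA$, and the proof above gives a market with $4n$ bidders and four items per nonzero entry of $A$. This variant combines the standard device of carrying a signed quantity on two variables \citep[e.g.,][]{oishi} with a block form of the circulants of \citet{ppssz}.

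\section{Three Extra Bidders Are Necessary}\label{sec:lower}

The three equations in Lemma~\ref{lem:matrix} cost three bidders. No construction in the model of Section~\ref{sec:model} can avoid this cost in general, even if it is tailored to one solution and makes use of ties.

\begin{theorem}\label{thm:lower}
For every $n\ge2$ and $T>0$, some linear system on $\R^n$ has a solution $x:[0,T]\to\R^n$ that no ROS system with fewer than $n+3$ bidders simulates.
\end{theorem}

The reason is that any simulation yields a non-negative matrix of trace zero whose spectrum contains that of $-A$. For a suitable $A$, one more eigenvalue is needed to serve as the spectral radius, and two more to bring the trace back to zero. The proof is in Appendix~\ref{app:lower}. It uses that the items are finitely many and have fixed values; we claim no lower bound for random values or a continuum of items.

\begin{thebibliography}{9}

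\bibitem[Anagnostides et al.(2026)]{chaos}
I.~Anagnostides, I.~Gemp, G.~Piliouras and K.~Spendlove (2026).
Chaos in autobidding auctions. arXiv:2602.09118.

\bibitem[Beasley and Laffey(2009)]{beasley}
L.~B. Beasley and T.~J. Laffey (2009).
Real rank versus nonnegative rank. \emph{Linear Algebra and its Applications}, 431:2330--2335.

\bibitem[Horn and Johnson(2013)]{horn}
R.~A. Horn and C.~R. Johnson (2013).
\emph{Matrix Analysis}, second edition. Cambridge University Press.

\bibitem[Johnson et al.(2017)]{niep}
C.~R. Johnson, C.~Mariju\'an, P.~Paparella and M.~Pisonero (2017).
The NIEP. arXiv:1703.10992.

\bibitem[Oishi and Klavins(2011)]{oishi}
K.~Oishi and E.~Klavins (2011).
Biomolecular implementation of linear I/O systems. \emph{IET Systems Biology}, 5:252--260.

\bibitem[Paes Leme et al.(2024)]{ppssz}
R.~Paes Leme, G.~Piliouras, J.~Schneider, K.~Spendlove and S.~Zuo (2024).
Complex dynamics in autobidding systems. \emph{ACM Conference on Economics and Computation}. arXiv:2406.19350.

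\bibitem[Podlaski and Machens(2024)]{podlaski}
W.~F. Podlaski and C.~K. Machens (2024).
Storing overlapping associative memories on latent manifolds in low-rank spiking networks. arXiv:2411.17485.

\bibitem[Smale(1976)]{smale}
S.~Smale (1976).
On the differential equations of species in competition. \emph{Journal of Mathematical Biology}, 3:5--7.

\end{thebibliography}

\appendix

\section{Example for Section~\ref{sec:main}}\label{app:example}

The circle $x(t)=(\cos t,\sin t)$ solves $x_1'=-x_2$, $x_2'=x_1$. In Lemma~\ref{lem:matrix}, take $E$ as below and $Lz=(z_1,z_5)$. Then $K=1$ is large enough, and
\[
E=\begin{bmatrix}1&0\\-3&-1\\3&3\\-1&-3\\0&1\end{bmatrix},\quad
M=\begin{bmatrix}0&0&0&0&1\\1&0&0&0&-3\\-3&0&0&0&3\\3&0&0&0&-1\\-1&0&0&0&0\end{bmatrix},\quad
W=\begin{bmatrix}0&1&4&9&17\\2&0&1&4&6\\1&1&0&1&7\\12&4&1&0&0\\15&9&4&1&0\end{bmatrix}.
\]
The market has five bidders and $19$ items, one for each positive entry of $W$. Every coordinate of $Ex(t)$ has absolute value at most $3\sqrt2<5$. So $m(t)=\two+\frac1{10}Ex(t)$ stays in $D$ and is a periodic orbit of the ROS system.

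\section{Missing Proof from Section~\ref{sec:lower}}\label{app:lower}

We use the following form of the Perron--Frobenius theorem: the spectral radius of an entrywise non-negative square matrix is one of its eigenvalues \citep[Theorem 8.3.1]{horn}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let
\[
x_1(t)=e^{-t}\cos t,\qquad x_2(t)=e^{-t}\sin t,\qquad x_k(t)=e^{-t/k}\quad(3\le k\le n).
\]
This curve solves $x'=Ax$, where $A$ is given by $x_1'=-x_1-x_2$, $x_2'=x_1-x_2$ and $x_k'=-x_k/k$. The matrix $-A$ has the $n$ distinct eigenvalues
\begin{equation}\label{eq:spectrum}
1\pm\sqrt{-1}\qquad\text{and}\qquad 1/k\quad(3\le k\le n).
\end{equation}
Suppose that $m(t)=Hx(t)+c$, with $H$ injective, solves an ROS system with $N$ bidders on $[0,T]$.

\medskip\noindent\emph{Extracting a matrix:} In \eqref{eq:utility} there are finitely many possibilities for the shares $q_{ij}$ and for the indices $k\ne i$ that attain the maxima. So at every point $U(m)=u-Wm$ for one of finitely many pairs $(u,W)$, where each $W$ is non-negative with zero diagonal. One of these pairs satisfies $m'(t)=u-Wm(t)$ for infinitely many $t\in[0,T]$. Both sides are analytic functions of $t\in\R$, so they agree for all $t$. Differentiating and using $x''=Ax'$ gives
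\[
(HA+WH)\,x'(t)=0\qquad\text{for all }t.
\]
The coordinates of $x$ are linearly independent functions and $A$ is invertible, so the vectors $x'(t)=Ax(t)$ span $\R^n$. Hence $WH=-HA$. As $H$ has full column rank, every number in \eqref{eq:spectrum} is an eigenvalue of $W$.

\medskip\noindent\emph{Counting eigenvalues:} The spectral radius $\rho$ of $W$ is also an eigenvalue. It is real and at least $\sqrt2$, so it is not listed in \eqref{eq:spectrum}. The numbers in \eqref{eq:spectrum} have a positive sum, and each of the remaining $N-n-1$ eigenvalues, counted with multiplicity, has real part at least $-\rho$. Therefore
\[
0=\operatorname{tr}W>\rho-(N-n-1)\rho=(n+2-N)\rho,
\]
which gives $N\ge n+3$.
\end{proof}

\end{document}
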